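\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsfonts,amssymb,amsmath,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tP}{\widetilde{\Pi}}

\title{The Missing Factor in Freedman's Inequality\\ without Bounded Increments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note removes the boundedness assumption from the time-uniform Freedman-style inequality of Kuchibhotla (2024). The same Poisson bound holds for every supermartingale when large increments enter the variance process through their realized squares. This proves the conjecture posed in that paper and restores the missing factor in the inequalities of Dzhaparidze and van Zanten and of Fan, Grama and Liu. The realized square cannot be replaced by anything smaller. The moment comparison behind the bounded case turns out to be false here, and our proof works with the tail bound directly.
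\end{abstract}

\section{Introduction}\label{sec:intro}
Freedman's inequality controls a martingale in terms of the variance accumulated along its path. It has two familiar drawbacks. It needs increments that are bounded above, and, being an exponential bound, it misses a factor that is present in Gaussian and Poisson tails \citep{talagrand}. Each drawback has been removed separately. We remove both at once.

For a random variable $\eta$ and $x\in\R$, the Bentkus bound and the Cram\'er--Chernoff bound are
\[
P_2(\eta;x):=\inf_{\lambda\ge0}\E\left[\left(1+\frac{\lambda}{2}(\eta-x)\right)_+^2\right]
\quad\mbox{and}\quad
P_\infty(\eta;x):=\inf_{\lambda\ge0}\E\big[e^{\lambda(\eta-x)}\big].
\]
Let $\tP_w\sim\mathrm{Poisson}(w)-w$ and $Z\sim N(0,1)$. For $v>0$, put
\[
\eta_{y,v}:=y\tP_{v^2/y^2}\quad\mbox{if }y>0,\qquad \eta_{0,v}:=vZ.
\]
For these variables $P_2<P_\infty$ at every $x>0$, and
\begin{equation}\label{eq:lc}
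P_2(\eta_{y,v};x)\le\frac{e^2}{2}\,\PP^\circ(\eta_{y,v}\ge x),
\end{equation}
where $\PP^\circ$ denotes the least log-concave majorant of the tail function. Inequality~\eqref{eq:lc} is due to \citet{pinelis1998} and \citet{bentkus2004}; see Theorem 1.2 and Eq.~(1.20) of \citet{pinelis2014}. The majorant equals the tail on the support of $\eta_{y,v}$, so at those points $P_2$ has the exact order of the tail.

Let $S_k=X_1+\cdots+X_k$ be a supermartingale for a filtration $(\F_k)_{k\ge0}$, and write $\sigma_i^2=\E[X_i^2|\F_{i-1}]$. The two lines of work closest to ours are the following.
\begin{enumerate}
\item \emph{Bounded increments.} If $X_i\le y$ for all $i$, then Theorem 2.1 of \citet{kuchibhotla} gives
\begin{equation}\label{eq:K}
\PP\left(S_k\ge x\ \mbox{ and }\ \sum_{i=1}^k\sigma_i^2\le v^2\ \mbox{ for some }k\ge1\right)\le P_2(\eta_{y,v};x).
\end{equation}
\citet{freedman} had proved this with $P_\infty$. \citet{bentkus2004} and \citet{pinelis2006} had obtained bounds of the type $P_2$ under non-random bounds on the individual $\sigma_i^2$.
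\item \emph{Arbitrary increments.} For $y\ge0$, set
\[
H_k^y:=\sum_{i=1}^k\E[X_i^2\one\{X_i\le y\}|\F_{i-1}]+\sum_{i=1}^kX_i^2\one\{X_i>y\}.
\]
Sharpening a result of \citet{dvz}, Theorem 2.1 of \citet{fan2017} gives
\begin{equation}\label{eq:FGL}
\PP\left(S_k\ge x\ \mbox{ and }\ H_k^y\le v^2\ \mbox{ for some }k\ge1\right)\le P_\infty(\eta_{y,v};x).
\end{equation}
Self-normalized variants appear in \citet{zhang}.
\end{enumerate}
\citet[Section 5]{kuchibhotla} conjectured that~\eqref{eq:FGL} holds with $P_2$ in place of $P_\infty$.\footnote{There, both~\eqref{eq:FGL} and the conjecture are printed without the conditioning and with Poisson parameter $v^2/y$. We read them as in \citet{fan2017}, with conditional expectations and the scale-invariant parameter $v^2/y^2$.} That statement contains both~\eqref{eq:K} and~\eqref{eq:FGL}. We prove it in Section~\ref{sec:main}, and we also allow the threshold to be chosen predictably. Section~\ref{sec:FN} derives Fuk--Nagaev-style bounds, and Section~\ref{sec:comments} shows that several natural strengthenings are false.

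\paragraph{On the Proof Techniques.}
Bentkus bounds are usually deduced from a comparison of the form $\E[(S_n-t)_+^2]\le\E[(\eta-t)_+^2]$ for all $t$. In our setting this comparison fails (Proposition~\ref{prop:limits}). We show instead that the bound $P_2$ itself, evaluated at the remaining distance and the remaining variance, is a supermartingale. The parameter $t$ is thus chosen afresh at each step. Two constraints then become available: the optimal $t$ is not too negative, and an increment gains nothing by overshooting the level or exhausting the variance. Under these constraints the comparison does hold for one step, as we prove by an interpolation and a summation by parts against Poisson weights.

Several ingredients have earlier sources. Induction on a tail bound is used for bounded martingales by \citet{bentkus2007} and \citet{dzindzalieta}. Tracking the unused variance is the idea behind the proof of~\eqref{eq:K}; \citet{kuchibhotla} traces his argument to \citet{pinelis1998}. Lemma~\ref{lem:tangent} is a positive-part counterpart of the inequality $e^{u-u^2/2}\le1+u$, $u\ge0$, which underlies~\eqref{eq:FGL}. The summation by parts is in the spirit of the Stein--Chen method \citep{chen}.

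\section{Improving Freedman-style Inequalities for Unbounded Increments}\label{sec:main}
Let $(X_i,\F_i)_{i\ge1}$ be a supermartingale difference sequence: each $X_i$ is integrable and $\F_i$-measurable, with $\E[X_i|\F_{i-1}]\le0$. Given $\F_{i-1}$-measurable thresholds $Y_i$, define
\[
H_k:=\sum_{i=1}^k\E[X_i^2\one\{X_i\le Y_i\}|\F_{i-1}]+\sum_{i=1}^kX_i^2\one\{X_i>Y_i\}\in[0,\infty]
\]
and
\[
\mathcal{E}_k:=\{S_k\ge x\ \mbox{ and }\ H_k\le v^2\}.
\]

\begin{theorem}\label{thm:main}
Let $(X_i,\F_i)_{i\ge1}$ be any supermartingale difference sequence, and let $0\le Y_i\le y$ for a constant $y\ge0$. Then, for all $x\ge0$ and $v>0$,
\begin{equation}\label{eq:main}
\PP\left(\bigcup_{k\ge1}\mathcal{E}_k\right)\le\inf_{\lambda\ge0}\E\left[\left(1+\frac{\lambda}{2}(\eta_{y,v}-x)\right)_+^2\right]\le\frac{e^2}{2}\,\PP^\circ(\eta_{y,v}\ge x).
\end{equation}
In particular, taking $y=0$,
\begin{equation}\label{eq:gauss}
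\PP\left(S_k\ge x\ \mbox{ and }\ \sum_{i=1}^k\Big\{\E[(X_i)_-^2|\F_{i-1}]+(X_i)_+^2\Big\}\le v^2\ \mbox{ for some }k\ge1\right)\le\frac{e^2}{2}\,\PP(vZ\ge x).
\end{equation}
\end{theorem}

The case $Y_i=y$ is the conjectured inequality, of which we know no earlier proof. If in addition $X_i\le y$, then $H_k=\sum_{i\le k}\sigma_i^2$ and we recover~\eqref{eq:K}, so nothing is lost by dropping boundedness. For $Y_i=y$, the event and the hypotheses are those of~\eqref{eq:FGL}, and the first bound in~\eqref{eq:main} is strictly smaller for every $x>0$. For example, when $y=0$, inequality~\eqref{eq:FGL} gives $e^{-x^2/(2v^2)}$, whereas the right side of~\eqref{eq:gauss} is at most $1.48\,(v/x)\,e^{-x^2/(2v^2)}$.

The lower bounds known for bounded increments still apply. If $0<x\le y$, the first bound in~\eqref{eq:main} equals $v^2/(v^2+x^2)$, and one mean zero step with values $x$ and $-v^2/x$ attains it. If $y>0$ and $x$ is in the support of $\eta_{y,v}$, sums of independent two-point variables show that~\eqref{eq:main} is within a factor $e^2/2$ of the best possible bound.

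Theorem~\ref{thm:main} is proved in Section~\ref{app:main}, using lemmas from Sections~\ref{app:prelim} and~\ref{app:key}. Apart from textbook facts, the proof relies on earlier work only for~\eqref{eq:lc}.

\section{Fuk--Nagaev-style Inequalities}\label{sec:FN}
One may prefer an event that involves only the conditional variances. Theorem~\ref{thm:main} then gives a Bentkus bound plus a correction for the large increments.

\begin{corollary}\label{cor:FN}
For a supermartingale difference sequence, $x\ge0$ and $v>0$, let
\[
\pi_n:=\PP\left(S_k\ge x\ \mbox{ and }\ \sum_{i=1}^k\sigma_i^2\le v^2\ \mbox{ for some }1\le k\le n\right).
\]
Then, for all $y\ge0$ and $r\ge0$,
\begin{equation}\label{eq:FN1}
\pi_n\le P_2\big(\eta_{y,\sqrt{v^2+r}};x\big)+\PP\left(\sum_{i=1}^nX_i^2\one\{X_i>y\}>r\right).
\end{equation}
Moreover, for all $q\in[2,4]$ and $r>0$,
\begin{equation}\label{eq:FN2}
\pi_n\le\frac{e^2}{2}\,\PP\left(Z\ge\frac{x}{\sqrt{v^2+r}}\right)+\frac{4}{r^{q/2}}\sum_{i=1}^n\E[(X_i)_+^q].
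\end{equation}
\end{corollary}

The proof is in Section~\ref{app:FN}. With $r=0$, inequality~\eqref{eq:FN1} is the winsorization bound of \citet[Section 5]{kuchibhotla}, which discards every path with an increment above $y$. A positive $r$ tolerates several such increments. In~\eqref{eq:FN2} the leading term is a Gaussian tail that involves no truncation level. For identically distributed increments with a finite moment of order $q\in(2,4]$, and $v^2$ of order $n$, the second term tends to zero with a choice $r=o(v^2)$.

\section{Comments on Optimality and Moment Comparisons}\label{sec:comments}
Three strengthenings of Theorem~\ref{thm:main} suggest themselves. One could charge less than $X_i^2$ for a large increment. One could try to extend the finite-horizon part of Theorem 2.1 of \citet{kuchibhotla}. For $X_i\le1$, it bounds $\PP(\cup_{k\le n}\mathcal{E}_k)$ by $P_2(G_1+\cdots+G_n;x)$, where the $G_i\in\{-v^2/n,1\}$ are independent with mean zero. Finally, one could ask for the comparison of second positive-part moments. None of these is possible, although third moments can be compared.

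\begin{proposition}\label{prop:limits}
Take $Y_i=y=1$.
\begin{enumerate}
\item Let $a>1$ and $0\le d<a^2$. If an increment equal to $a$ contributes $d$ rather than $a^2$ to $H_k$, the first inequality of~\eqref{eq:main} fails for some martingale and some $x,v$.
\item For every $n$, there are a martingale and $x,v>0$ with $\PP(\cup_{k\le n}\mathcal{E}_k)>P_2(G_1+\cdots+G_n;x)$.
\item There are a martingale, $v>0$ and $t\in\R$ such that $H_2=v^2$ almost surely and
$\E[(S_2-t)_+^2]>\E[(\tP_{v^2}-t)_+^2]$.
\item For every supermartingale difference sequence, $n\ge1$, $v>0$ and $t\in\R$,
\[
\E[(S_n-t)_+^3\one\{H_n\le v^2\}]\le\E[(\tP_{v^2}-t)_+^3].
\]
\end{enumerate}
\end{proposition}

The proof is in Section~\ref{app:limits}. By the usual route, part 4 gives a tail bound with the constant $2e^3/9\approx4.46$ in place of $e^2/2\approx3.69$. That bound does not contain~\eqref{eq:K}, and part 3 explains why the conjecture needs a different argument. We do not claim that $e^2/2$ is the best constant in~\eqref{eq:main} or~\eqref{eq:gauss}.

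\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{E.\arabic{equation}}
\begin{center}
\Large\bf Supplement to ``The Missing Factor in Freedman's Inequality without Bounded Increments''
\end{center}

\section{Notation and Supporting Lemmas}\label{app:prelim}
Put $f(u)=u_+^2$, and write $\Delta g(u)=g(u+1)-g(u)$. For $w\ge0$, define
\begin{equation}\label{eq:UB}
U(s,w):=\E[f(s+\tP_w)],\qquad B(x,w):=P_2(\tP_w;x)=\inf_{s>-x}\frac{U(s,w)}{(x+s)^2}.
\end{equation}
The last expression comes from the substitution $2/\lambda=x+s$. For $-\infty\le w<0$, set $U=B=0$.

The function $B$ is Borel, takes values in $[0,1]$, and is non-increasing in $x$. By Jensen's inequality, it is non-decreasing in $w$ and equals $1$ when $x\le0\le w$. Termwise differentiation of the Poisson series shows that $U$ is continuously differentiable on $\{w>0\}$, with
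\begin{equation}\label{eq:derivs}
\partial_sU=\E[f'(s+\tP_w)],\qquad\partial_wU=\E[j(s+\tP_w)],
\end{equation}
where
\[
j(u):=\Delta f(u)-f'(u)=\min\{1,(1+u)_+^2\}.
\]
We also use the Stein--Chen identity $\E[\tP_wg(\tP_w)]=w\E[\Delta g(\tP_w)]$, and the fact that $\tP_{w_1+w_2}$ is distributed as a sum of independent copies of $\tP_{w_1}$ and $\tP_{w_2}$.

The first two lemmas are essentially known \citep{bentkus2004,pinelis2014}. We include their short proofs.

\begin{lemma}\label{lem:inf}
Let $x,w>0$. The infimum in~\eqref{eq:UB} may be restricted to $-x<s\le w/x$. Moreover, $B(x,w)\le w/(w+x^2)$, with equality if $x\le1$.
\end{lemma}
\begin{proof}
Write $N=\tP_w$. For $s>-x$, the derivative of $U(s,w)/(x+s)^2$ is
\[
2(x+s)^{-3}\,\E[(s+N)_+(x-N)].
\]
On $\{s+N<0\}$ we have $x-N>0$. So the expectation is at least $\E[(s+N)(x-N)]=sx-w$, which proves the first claim. The upper bound follows from $U(s,w)\le s^2+w$ at $s=w/x$.

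If $x\le1$, then $\xi=w/x+N\ge0$ and $\E[\xi(s+N)]=(x+s)w/x$. The Cauchy--Schwarz inequality gives $(x+s)^2w^2/x^2\le(w^2/x^2+w)U(s,w)$, which is the matching lower bound.
\end{proof}

\begin{lemma}\label{lem:twopoint}
For $0<b\le w$ and $s\in\R$,
\[
\frac{U(s-b,w-b)+b\,U(s+1,w-b)}{1+b}\le U(s,w).
\]
\end{lemma}
\begin{proof}
By conditioning on $\tP_{w-b}$, it is enough to treat $w=b$. The left side then vanishes for $s\le-1$, so let $s>-1$. The mean zero law on $\{-b,1\}$ has the same first two moments as $\tP_b$. Hence the claim is equivalent to
\[
\E[(s+\tP_b)_-^2]\le\frac{(b-s)_+^2}{1+b}.
\]
Put $\Pi=\tP_b+b\ge0$ and $r=b-s<b+1$. Then
\[
(s+\tP_b)_-=(r-\Pi)_+\le\frac{r_+}{b+1}\,|b+1-\Pi|,
\]
and $\E[(b+1-\Pi)^2]=b+1$.
\end{proof}

The next lemma says that an upward jump which pays its own square lands below the tangent line.

\begin{lemma}\label{lem:tangent}
For $a>0$, $w\ge0$ and $s\in\R$,
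\[
U(s+a,w-a^2)\le U(s,w)+a\,\partial_sU(s,w).
\]
\end{lemma}
\begin{proof}
The right side is non-negative, so we may assume $w\ge a^2$. By conditioning on $\tP_{w-a^2}$, we may further assume $w=a^2$. With $N=\tP_{a^2}$, the claim reads
\[
(s+a)_+^2\le\E[(s+N)_+^2+2a(s+N)_+].
\]
This is trivial for $s\le-a$. Let $s>-a$, and put $R=(s+N)_-$ and $m_k=\E[R^k]$. The right side equals $(s+a)^2-m_2+2am_1$, so we need $m_2\le2am_1$. We may assume $m_1>0$. By the Stein--Chen identity,
\[
m_3=-sm_2-\E[NR^2]=-sm_2+a^2\E[R^2-(R-1)_+^2]\le am_2+2a^2m_1.
\]
Since $m_2^2\le m_1m_3$, the ratio $z=m_2/m_1$ satisfies $z^2\le az+2a^2$. Hence $z\le2a$.
\end{proof}

Our main lemma extends Lemma~\ref{lem:twopoint}. For $A\ge1$, $b>0$ and a function $F$, define
\[
\Sigma(b):=\max\left\{b,\frac{Ab^2}{A+b}\right\},\qquad p(b):=\frac{\Sigma(b)}{b(1+b)},
\]
\[
T_bF:=F(0)+p(b)\big\{F(-b)-F(0)+b\,\Delta F(0)\big\}.
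\]
The function $\Sigma$ is an increasing bijection of $(0,\infty)$.

\begin{lemma}\label{lem:key}
Let $A\ge1$, $b>0$, $w\ge\Sigma(b)$ and $s\in\R$. If $A>1$, assume also that
\begin{equation}\label{eq:constraints}
s\le w/A\qquad\mbox{and}\qquad w-\Sigma(b)\ge A^2.
\end{equation}
Then $F(a)=U(s+a,w-\Sigma(b))$ satisfies $T_bF\le U(s,w)$.
\end{lemma}

Lemma~\ref{lem:key} is proved in Section~\ref{app:key}.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We first prove an inequality for a single step, and then apply the maximal inequality for non-negative supermartingales.

\begin{proposition}\label{prop:step}
Let $c\in[0,1]$, let $X$ be integrable with $\E[X]\le0$, and put $\sigma^2=\E[X^2\one\{X\le c\}]$. For all $x,w\in\R$,
\begin{equation}\label{eq:step}
\E\Big[B\big(x-X,\ w-\sigma^2-X^2\one\{X>c\}\big)\Big]\le B(x,w).
\end{equation}
\end{proposition}
\begin{proof}
The left side vanishes if $\sigma^2>w$. If $\sigma^2=0$, then $X\ge0$, hence $X=0$, and equality holds. If $x\le0\le w$, the right side is $1$. So assume $x>0$ and $0<\sigma^2\le w$. Write $w'=w-\sigma^2$. By~\eqref{eq:UB}, for every $s>-x$ and $a\in\R$,
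\begin{equation}\label{eq:BtoU}
(x+s)^2B\big(x-a,w'-a^2\one\{a>c\}\big)\le U\big(s+a,w'-a^2\one\{a>c\}\big).
\end{equation}

Suppose first that $x\le1$, and take $s=w/x>0$. The right side of~\eqref{eq:BtoU} is at most
\[
s^2+2sa+a^2\one\{a\le c\}+w'.
\]
Indeed, if the second argument of $U$ is non-negative, this follows from $f(u)\le u^2$. Otherwise $U=0$ and $a>0$. Taking expectations bounds the left side of~\eqref{eq:step} by $(s^2+w)/(x+s)^2=w/(w+x^2)$. This is $B(x,w)$ by Lemma~\ref{lem:inf}. From now on, $x>1$.

\medskip\noindent\emph{Step 1: capping and centering.}
We modify $X$ without decreasing the integrand in~\eqref{eq:step}.

If $w'\le1$, the integrand vanishes on $\{X>1\}$. We replace $X$ by $0$ on that event and set $A=1$.

If $w'>1$, we set $A=\min\{x,\sqrt{w'}\}>1$ and replace $X$ by $\min\{X,A\}$. On $\{X>A\}$, the new integrand is $1$ if $A=x$, and the old one is $0$ if $A=\sqrt{w'}$.

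In both cases $\sigma^2$ is unchanged and the mean stays non-positive. If the mean is now negative, multiply the negative values of $X$ by $\E[X_+]/\E[X_-]$. This raises $X$, lowers $\sigma^2$, and leaves $X^2\one\{X>c\}$ unchanged. By the monotonicity of $B$, the integrand does not decrease.

We keep the names $X$, $\sigma^2$ and $w'=w-\sigma^2$ for the modified quantities. The case $X=0$ being trivial, we may assume that
\begin{equation}\label{eq:reduced}
\E[X]=0,\quad\sigma^2>0,\quad X\le A\le x,\quad\mbox{and}\quad w'\ge A^2\ \mbox{ if }A>1.
\end{equation}

\medskip\noindent\emph{Step 2: linearizing the large values.}
Fix $s\in(-x,w/x]$ and let $F(a)=U(s+a,w')$. Then $F'$ is convex and Lipschitz, and
\[
F(a)=F(0)+aF'(0)+a^2K(a),\qquad K(a):=\int_0^1(1-\theta)F''(\theta a)\,d\theta,
\]
where $F''$ is the right derivative of $F'$. The function $K$ is non-decreasing, and
\[
aK(a)=\int_0^1\{F'(\theta a)-F'(0)\}\,d\theta
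\]
is convex in $a$. Applying Lemma~\ref{lem:tangent} when $a>c$, we get, for all $a\in\R$,
\begin{equation}\label{eq:linear}
U\big(s+a,w'-a^2\one\{a>c\}\big)\le F(0)+aF'(0)+a^2K(a)\one\{a\le c\}.
\end{equation}
Define
\[
m=\E[X_-]=\E[X_+]>0,\qquad\beta=\E[X_-^2]/m,\qquad q=\E[X^2\one\{0<X\le c\}].
\]
Then $\sigma^2=q+m\beta$ and $q\le m$. The function $r\mapsto rK(-r)$ is concave. Jensen's inequality under the probability measure $X_-\,d\PP/m$ therefore gives $\E[X_-^2K(-X_-)]\le m\beta K(-\beta)$. Hence
\begin{equation}\label{eq:threepoint}
\E\big[U\big(s+X,w'-X^2\one\{X>c\}\big)\big]\le F(0)+qK(1)+(\sigma^2-q)K(-\beta).
\end{equation}

\medskip\noindent\emph{Step 3: reduction to $T_b$.}
By the Cauchy--Schwarz inequality, $\PP(X<0)\ge m/\beta$. Also, $a+(A-1)a^2\one\{a\le c\}\le A$ for $0<a\le A$. Integrating over $\{X>0\}$ yields $m+(A-1)q\le A(1-m/\beta)$, which rearranges to
\[
A\,q(1+\beta)+(A+\beta)(m-q)\le A\beta.
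\]
Both terms on the left are non-negative, so
\[
\sigma^2=q(1+\beta)+\beta(m-q)\le A\beta\max\left\{\frac1A,\frac{\beta}{A+\beta}\right\}=\Sigma(\beta).
\]
Choose $b\in(0,\beta]$ with $\Sigma(b)=\sigma^2$. Then $K(-\beta)\le K(-b)\le K(1)$ and $q\le\sigma^2/(1+\beta)\le\sigma^2/(1+b)$. So the right side of~\eqref{eq:threepoint} is at most
\[
F(0)+\frac{\sigma^2}{1+b}\{K(1)+bK(-b)\}=T_bF.
\]
By~\eqref{eq:reduced} and $s\le w/x\le w/A$, Lemma~\ref{lem:key} applies and gives $T_bF\le U(s,w)$. In view of~\eqref{eq:BtoU}, the left side of~\eqref{eq:step} is at most $U(s,w)/(x+s)^2$ for every $s\in(-x,w/x]$. Lemma~\ref{lem:inf} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $y>0$, rescale so that $y=1$. Set
\[
M_k=B(x-S_k,v^2-H_k),\qquad S_0=H_0=0.
\]
On $\{H_{k-1}>v^2\}$ we have $M_k=M_{k-1}=0$. On the complement, apply Proposition~\ref{prop:step} to a regular conditional law of $X_k$ given $\F_{k-1}$, with $c=Y_k$. This gives $\E[M_k|\F_{k-1}]\le M_{k-1}$. Thus $(M_k)$ is a non-negative supermartingale, and $M_k=1$ on $\mathcal{E}_k$. By Ville's inequality,
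\[
\PP\left(\bigcup_{k\ge1}\mathcal{E}_k\right)\le M_0=P_2(\tP_{v^2};x).
\]

If $y=0$, the thresholds $Y_i=0$ are admissible for every $y'>0$. So for each $\lambda\ge0$ and $y'>0$, the probability is at most $\E[(1+\lambda(\eta_{y',v}-x)/2)_+^2]$. As $y'\downarrow0$, the variables $\eta_{y',v}$ converge in law to $vZ$ and have bounded fourth moments. Passing to the limit and then minimizing over $\lambda$ proves the first inequality of~\eqref{eq:main} in this case too.

The second inequality is~\eqref{eq:lc}. Finally,~\eqref{eq:gauss} follows because the Gaussian tail is log-concave.
\end{proof}

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}
With $s$ and $w$ fixed, let
\[
\Psi(b):=T_b\big[U(s+\cdot\,,w-\Sigma(b))\big].
\]
When $\Sigma(b)=b$, the inequality $\Psi(b)\le U(s,w)$ is Lemma~\ref{lem:twopoint}. This covers $A=1$, and it covers $b\le b_0:=A/(A-1)$ when $A>1$. The function $\Psi$ is continuous, and conditions~\eqref{eq:constraints} persist when $b$ decreases. It therefore suffices to prove that
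\[
\Psi'(b)\le0\quad\mbox{whenever }A>1,\ b>b_0,\mbox{ and \eqref{eq:constraints} holds.}
\]

In this range $b>1$, $(A-1)(b-1)>1$ and $\Sigma(b)=Ab^2/(A+b)$. Write $p=p(b)$, $w'=w-\Sigma(b)$, and
\[
\ell=A+b,\quad h=\frac1A,\quad\kappa=\frac A\ell,\quad\mu=\frac{Ab}{\ell},\quad\nu=\Sigma'(b),\quad\gamma=-\frac{p'(b)}{p(b)}.
\]
Direct computation gives
\begin{equation}\label{eq:params}
\mu=A(1-\kappa)>1,\qquad\nu=A(1-\kappa^2)=\kappa(1+\kappa)b,\qquad1<\nu\le\min\{A,2b\},
\end{equation}
and
\begin{equation}\label{eq:gamma}
\gamma=\frac1\ell+\frac1{1+b}-\frac1b\le\frac1\ell,\qquad\frac\nu p=1+2b-\gamma b(1+b).
\end{equation}
The last identity is obtained by differentiating $\Sigma(b)=p(b)\,b(1+b)$.

\medskip\noindent\emph{Step 1: the derivative.}
Let $W=s+\tP_{w'}$. By~\eqref{eq:derivs}, $\Psi'(b)=-p\,\E[\psi(W)]$, where
\begin{align*}
\psi(u)={}&\gamma\{f(u-b)-f(u)+b\,\Delta f(u)\}+f'(u-b)-\Delta f(u)\\
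&+\nu\{j(u)/p+j(u-b)-j(u)+b\,\Delta j(u)\}.
\end{align*}
For $u\ge0$ and $t=b-u$, the first pair of braces equals $b^2+b-t_+^2$. Also $f'(u-b)-\Delta f(u)=2t_+-2b-1$ and $j(u)=j(u+1)=1$. For $u<0$, the terms $f(u)$, $f(u-b)$, $f'(u-b)$ and $j(u-b)$ all vanish. Using the identity in~\eqref{eq:gamma}, and writing $J(t)=1-(1-t)_+^2$, we find
\begin{equation}\label{eq:psi}
\begin{aligned}
\psi(b-t)&=2t-\gamma t^2-\nu J(t),&&0<t\le b,\\
\psi(r-1)&=r^2(2b-\gamma b^2-\nu)+\nu b(1-r^2),&&0\le r<1,\\
\psi(r-2)&=\nu br^2,&&0\le r<1,
\end{aligned}
\end{equation}
and $\psi=0$ outside $[-2,b)$. By~\eqref{eq:params}, $2b-b^2/\ell-\nu=b(1-\kappa^2)=h\nu b$. Since $\gamma\le1/\ell$, it follows that
\begin{equation}\label{eq:psilower}
\psi(b-t)\ge\psi_0(t):=2t-\frac{t^2}{\ell}-\nu J(t),\qquad\psi(r-1)\ge\nu b\{1-(1-h)r^2\}.
\end{equation}
We must show that $\E[\psi(W)]\ge0$.

\medskip\noindent\emph{Step 2: the Poisson weights.}
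The variable $b-W$ takes values in a translate of $\mathbb{Z}$. Label its points $t_i=t_1+i-1$, $i\in\mathbb{Z}$, with $t_1\in(0,1]$, and put $\omega_i=\PP(b-W=t_i)$. The recursion for Poisson probabilities gives
\[
\omega_{i+1}=\left(1+\frac{b-t_i-s}{w'}\right)\omega_i\qquad\mbox{for all }i.
\]
By~\eqref{eq:constraints}, $s\le h(w'+\Sigma(b))=hw'+b-\mu$ and $1/w'\le h^2$. Therefore
\begin{equation}\label{eq:ratio}
\omega_{i+1}\ge\rho(t_i)_+\,\omega_i,\qquad\mbox{where}\quad\rho(t):=1-h-h^2(t-\mu)_+.
\end{equation}

\medskip\noindent\emph{Step 3: a telescoping lower bound.}
Define $\chi(t)=(t+1/4)(\nu-t/2)_+$ for $t>0$, and $\chi(t)=0$ for $t\le0$. We claim that
\begin{equation}\label{eq:certificate}
\psi_0(t)\ge\chi(t-1)-\rho(t)\chi(t)\qquad\mbox{for }0<t\le b.
\end{equation}

Let $t\le1$. Then $\rho(t)=1-h$, $\chi(t-1)=0$ and $t+1/4\ge2t-t^2=J(t)$. Hence $\chi(t)\ge J(t)(\nu-t/2)\ge\nu J(t)-t^2$. Since $h\nu\le1$ and $1/\ell\le h$,
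\[
\psi_0(t)+\rho(t)\chi(t)\ge2t-h\nu J(t)-(1-h+1/\ell)t^2\ge2t-J(t)-t^2=0.
\]

Now let $1<t\le b$. The polynomial $(t+1/4)(\nu-t/2)$ has backward difference $\nu-t+3/8$, which is negative for $t>2\nu$. So, whether or not $t\le2\nu$,
\[
\chi(t)-\chi(t-1)\ge\nu-t+3/8.
\]
Put $\tau=t/A$ and $k=\max\{1,\tau+\kappa\}$. Then $1-\rho(t)=hk$ and $\kappa\tau=t/\ell<1$, so
\begin{equation}\label{eq:interior}
\psi_0(t)+\rho(t)\chi(t)-\chi(t-1)\ge t(1-\kappa\tau)+\frac38-\left(t+\frac14\right)k\left(1-\kappa^2-\frac\tau2\right)_+.
\end{equation}
We check that
\begin{equation}\label{eq:poly}
k\,(1-\kappa^2-\tau/2)_+\le1-\kappa\tau.
\end{equation}
We may assume that the left side is positive, so that $\tau<2$. If $k=1$, the right side minus the left side is
\[
(\kappa-\tau/2)^2+\tau(2-\tau)/4\ge0.
\]
If $k=\tau+\kappa$, then
\begin{align*}
(\tau+\kappa)\left(1-\kappa^2-\frac\tau2\right)+\kappa\tau
&=\kappa(1-\kappa^2)+\tau\left(1+\frac\kappa2-\kappa^2\right)-\frac{\tau^2}{2}\\
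&\le\frac25+\frac12\left(\frac{17}{16}\right)^2<1.
\end{align*}
This proves~\eqref{eq:poly}. The right side of~\eqref{eq:interior} is therefore at least $1/8$, and~\eqref{eq:certificate} follows.

\medskip\noindent\emph{Step 4: summation by parts.}
Let $n\ge1$ be the index with $t_n\in(b-1,b]$. From here on, write $t=t_n$ and $r=b-t\in[0,1)$. By~\eqref{eq:certificate},~\eqref{eq:ratio} and $\chi(t_0)=0$,
\[
\sum_{i=1}^n\omega_i\psi_0(t_i)\ge\sum_{i=1}^n\{\omega_i\chi(t_{i-1})-\omega_{i+1}\chi(t_i)\}=-\omega_{n+1}\chi(t).
\]
The only other contributions to $\E[\psi(W)]$ come from $W=r-1$ and $W=r-2$. Their weights are $\omega_{n+1}$ and $\omega_{n+2}\ge\rho(t+1)_+\,\omega_{n+1}$. By~\eqref{eq:psi} and~\eqref{eq:psilower},
\begin{equation}\label{eq:final}
\E[\psi(W)]\ge\omega_{n+1}\big\{\nu b(1-\delta r^2)-\chi(t)\big\},
\end{equation}
where, because $\mu>1$,
\[
\delta:=1-h-\rho(t+1)_+\le\min\{1-h,\ h^2t\}.
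\]

\medskip\noindent\emph{Step 5: the boundary term.}
If $t\ge2\nu$, then $\chi(t)=0$ and the right side of~\eqref{eq:final} is non-negative. Otherwise put $\zeta=t/(2\nu)<1$.

We first show that $\delta\le\zeta$. Suppose not. Then $h^2t>\zeta$ and $1-h>\zeta$, and~\eqref{eq:params} gives
\[
A<2(1-\kappa^2)\qquad\mbox{and}\qquad t<2(A-1).
\]
Thus $A<2$ and $b<t+1<2A-1$, so $\kappa>A/(3A-1)>2/5$. The first inequality now gives $A<1.68$. But then $(A-1)(b-1)<2(A-1)^2<1$, contradicting $b>b_0$.

Since $\chi(t)=\nu(b-r+1/4)(1-\zeta)$, the expression in braces in~\eqref{eq:final} is at least $\nu$ times
\[
b(1-\zeta r^2)-(b-r+1/4)(1-\zeta)=b\zeta(1-r^2)+(r-1/4)(1-\zeta).
\]
This is non-negative if $r\ge1/4$. If $r<1/4$, use $\nu\le2b$ to get $b\zeta\ge t/4\ge(1-r)/4$. Then
\[
b\zeta(1-r^2)\ge\frac{1-2r}{4}\ge\frac14-r\ge\left(\frac14-r\right)(1-\zeta).
\]
In all cases $\E[\psi(W)]\ge0$, so $\Psi'(b)\le0$. \qed

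\section{Proof of Corollary~\ref{cor:FN}}\label{app:FN}
Take $Y_i=y$. For $k\le n$ we have $H_k\le\sum_{i\le k}\sigma_i^2+\sum_{i\le n}X_i^2\one\{X_i>y\}$. So~\eqref{eq:FN1} follows from Theorem~\ref{thm:main} with $v^2+r$ in place of $v^2$.

For~\eqref{eq:FN2}, we may assume that its right side is finite. Take $Y_i=0$, and set $D_i=(X_i)_+^2-\E[(X_i)_+^2|\F_{i-1}]$ for $i\le n$. Then $H_k=\sum_{i\le k}\sigma_i^2+\sum_{i\le k}D_i$, and~\eqref{eq:gauss} gives
\[
\pi_n\le\frac{e^2}{2}\,\PP\left(Z\ge\frac{x}{\sqrt{v^2+r}}\right)+\PP\left(\max_{k\le n}\sum_{i=1}^kD_i>r\right).
\]
For martingale differences and $1\le\alpha\le2$, the inequality of \citet{vbe} states that $\E|\sum_iD_i|^\alpha\le2\sum_i\E|D_i|^\alpha$. Take $\alpha=q/2$. Since $|a-b|^\alpha\le a^\alpha+b^\alpha$ for $a,b\ge0$, Jensen's inequality gives $\E|D_i|^\alpha\le2\E[(X_i)_+^q]$. Doob's maximal inequality completes the proof. \qed

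\section{Proof of Proposition~\ref{prop:limits}}\label{app:limits}
In the examples, increments that are not specified are zero.

\medskip\noindent\emph{Part 1.}
Let $X_1$ have mean zero and values $a$ and $-b$. Take $x=a$ and
\[
v^2=d+\frac{ab^2}{a+b}=ab+d-\frac{a^2b}{a+b}.
\]
The modified $H_1$ equals $v^2$ on $\{X_1=a\}$, and $v^2<ab$ for large $b$. For such $b$, Lemma~\ref{lem:inf} gives
\[
\PP(X_1=a)=\frac{ab}{ab+a^2}>\frac{v^2}{v^2+x^2}\ge P_2(\tP_{v^2};x).
\]

\medskip\noindent\emph{Part 2.}
Let $X_1=\pm2n$ with equal probabilities, $x=2n$ and $v^2=6n^2$. Then $\PP(\mathcal{E}_1)=1/2$. On the other hand, $G_1+\cdots+G_n\le n<x$, so $P_2(G_1+\cdots+G_n;x)=0$.

\medskip\noindent\emph{Part 3.}
Let $X_1=\pm3$ with equal probabilities. If $X_1=3$, let $X_2=0$. Otherwise let $X_2$ equal $1$ with probability $9/10$ and $-9$ with probability $1/10$. On every path $H_2=v^2:=27/2$ and $S_2\ge-12$. Also $\E[S_2]=0$ and $\E[S_2^2]=v^2$. Since $\PP(\tP_{v^2}<-12)>0$,
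\[
\E[(S_2+12)_+^2]=144+v^2=\E[(\tP_{v^2}+12)^2]>\E[(\tP_{v^2}+12)_+^2].
\]

\medskip\noindent\emph{Part 4.}
Let $U_3(s,w)=3\int_{-\infty}^sU(u,w)\,du$, which equals $\E[(s+\tP_w)_+^3]$ for $w\ge0$. Inequality~\eqref{eq:linear} holds for every real $s$ and every $w'\ge0$. Moreover, $K(a)\le K(1)=\E[j(s+\tP_{w'})]$ for $a\le1$. Integrating in $s$ gives
\[
U_3\big(s+a,w'-a^2\one\{a>1\}\big)\le U_3(s,w')+a\,\partial_sU_3(s,w')+a^2\one\{a\le1\}\,\partial_wU_3(s,w').
\]
Here $\partial_sU_3\ge0$, and $\partial_wU_3(s,w)=\E[g(s+\tP_w)]$ for the convex function $g(u)=3\int_{-\infty}^uj$. Thus $U_3$ is convex in $w\ge0$, so
\[
U_3(s,w')+\sigma^2\,\partial_wU_3(s,w')\le U_3(s,w'+\sigma^2)\qquad\mbox{for all }\sigma^2\ge0.
\]
Taking conditional expectations shows that $U_3(S_k-t,v^2-H_k)$ is a non-negative supermartingale. It starts at $\E[(\tP_{v^2}-t)_+^3]$, and by Jensen's inequality it dominates $(S_k-t)_+^3\one\{H_k\le v^2\}$. \qed

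\end{document}
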